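# A SHORT CONVERGENCE PROOF FOR NIE'S COMPOSITE-STEP LIKE FILTER METHOD, WITH CORRECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Nie (2003) asserts that a composite-step like filter method drives the reduced gradient and the constraint violation to zero along a subsequence. We give a short, self-contained proof based on an exact penalty function which the algorithm never evaluates. It uses Nie's boundedness and step-quality assumptions, but only first derivatives. The theorem as printed needs two corrections. The exponent parameter $\alpha_2$ must be positive, and either infinitely many steps must be accepted or the infeasibility test must also follow rejected steps. With these corrections we prove the theorem for every run with infinitely many iterations. Counterexamples show that neither correction can be dropped.

*Key words:* Filter methods, Equality constraints, Tangential step, Restoration, Exact penalty function, Global convergence.

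## 1. Introduction

Our subject is the global convergence of the method of Nie [9] for the problem

$$\text{minimize } f(x)\quad\text{subject to } c(x)=0, \tag{1.1}$$

where $f:R^n\to R$ and $c:R^n\to R^m$, $m<n$, are continuously differentiable. We write $g$ for the gradient of $f$ and $A$ for the Jacobian of $c$. Norms are Euclidean, and

$$\theta(x)=\|c(x)\|,\qquad p(x)=\theta(x)^2 .$$

### 1.1 Composite-Step Like Methods

The trust region methods of Vardi [11] and of Byrd and Omojokun [10] use two kinds of step. A normal step lowers the linearized infeasibility, and a tangential step lowers a model of the objective within the null space of $A$. Dennis, El-Alem and Maciel [2] give a convergence theory for such methods, including conditions of the kind we impose on normal steps. Nie's method keeps taking tangential steps while $p$ is small relative to the trust region radius. Otherwise it calls a restoration procedure made of normal steps.

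### 1.2 Filter Technique

A filter, introduced by Fletcher and Leyffer [5], is a finite list of earlier points against which new points are tested. Fix $0<\gamma<\beta<1$.

**Definition 1.** *A point $z$ dominates $x$ if $p(z)\le p(x)$ and $f(z)\le f(x)$, with at least one inequality strict. A point $z$ blocks $x$ if*

$$f(x)+\gamma p(x)>f(z),\quad\text{and}\quad \text{either } p(x)>\beta p(z)\ \text{ or }\ p(z)=0. \tag{1.2}$$

*A point is acceptable if no entry of the filter blocks it.*

This combines the two acceptance rules of [9]. Unless both points are feasible, (1.2) is the negation of the envelope condition [9, (1.13)]. For two feasible points it says that a dominated point is refused. A point that dominates $z$ blocks everything that $z$ blocks, so discarding dominated entries never makes a blocked point acceptable. This envelope and its use in forcing feasibility (Lemma 2 below) come from Chin and Fletcher [1] and Fletcher, Leyffer and Toint [6].

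The convergence theories of [4, 7] treat methods that enlarge the filter only at selected iterations. In Nie's method every accepted trial point enters the filter, and we know of no proof of its convergence other than the one in [9]. That proof uses an area argument in two cases, a geometric series estimate with an additional contraction assumption, and an auxiliary two-sided bound on the infeasibility. It then infers acceptance by the filter from a decrease in $f$, without examining the older entries.

We keep Nie's outer plan, which is to show that away from stationarity the radius tends to zero and yet stops decreasing. Both halves now follow from the monotonicity of a single function $f+\sigma\theta$, which also deals with the older entries. Balancing restoration against descent in this way is familiar from inexact restoration methods [3]. Gratton and Toint [8] likewise use a penalty function only in the analysis, for a method that switches between tangential and normal steps and has no filter.

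Section 2 states the algorithm, and Section 3 contains the whole convergence proof. Section 4 shows that the two corrections are needed and discusses termination of the inner loops.

## 2. Motivation

At the iterate $x_k$ we write $g_k,A_k,p_k$ for the values of $g,A,p$. Let $\hat g_k=Z_k^Tg_k$, where the columns of $Z_k$ form an orthonormal basis of the null space of $A_k$. The tangential step $s_k$ is a feasible approximate solution of

$$\text{minimize } g_k^Ts+\tfrac12 s^TH_ks\quad\text{subject to } A_ks=0,\ \ \|s\|\le\Delta_k. \tag{2.1}$$

Put

$$y_k=x_k+s_k,\qquad ared_k=f(x_k)-f(y_k),\qquad pred_k=-g_k^Ts_k-\tfrac12s_k^TH_ks_k .$$

The parameters satisfy $\eta_1,\eta_2,\eta_3,v_1\in(0,1)$, $1\le v_2<v_3\le2$, $\mu>0$ and $\alpha_1,\alpha_2\in[0,1]$. The infeasibility test at iteration $k$ is

$$p(x)\le\eta_3\min\{\mu,\alpha_1\Delta_k^{2+\alpha_2}\}. \tag{2.2}$$

Let $p^I$ be the least positive value of $p$ in the filter, or $+\infty$ if there is none.

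**Algorithm 1.** *Restoration of a point $x$ with radius $\Delta$*

0. Set $z_0=x$, $\rho_0=\Delta$, $j=0$.
1. If $z_j$ is acceptable and $p(z_j)\le\eta_3\min\{p^I,\alpha_1\Delta^{2+\alpha_2}\}$, return $x^r=z_j$.
2. Compute a normal step $d_j$ that approximately minimizes $\|c(z_j)+A(z_j)d\|$ over $\|d\|\le\rho_j$. Put $P_j=\theta(z_j)-\|c(z_j)+A(z_j)d_j\|$.
3. If $\theta(z_j)-\theta(z_j+d_j)>\eta_2P_j$, set $z_{j+1}=z_j+d_j$ and $\rho_{j+1}=2\rho_j$. Otherwise set $z_{j+1}=z_j$ and $\rho_{j+1}=\rho_j/2$. Increase $j$ and go to 1.

**Algorithm 2.** *The filter method* (Algorithms 2 and 3 of [9])

*Step 0.* Choose $x_0$ and $\Delta_0>0$. Let the filter consist of $x_0$, and set $k=0$.

*Step 1.* Compute $s_k$. If $s_k=0$ and $p_k=0$, stop. If $s_k=0$ and $p_k>0$, replace $x_k$ by its restoration with radius $\Delta_k$ and repeat this step.

*Step 2.* The iteration is *successful* if $ared_k\ge\eta_1pred_k$ and $y_k$ is acceptable. In that case set $x_{k+1}=y_k$, add $y_k$ to the filter, and discard the entries it dominates. Take $\Delta_{k+1}=v_3\Delta_k$ if $y_k$ satisfies (2.2), and $\Delta_{k+1}=v_2\Delta_k$ if it does not. If the iteration is unsuccessful, set $x_{k+1}=x_k$ and $\Delta_{k+1}=v_1\Delta_k$.

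*Step 3.* If $x_{k+1}$ violates (2.2), replace it by its restoration with radius $\Delta_{k+1}$.

*Step 4.* Choose $H_{k+1}$, increase $k$ and go to Step 1.

We distinguish two forms of Algorithm 2. In the **printed form**, which follows the listing in [9], Step 3 is skipped after an unsuccessful iteration. In the **corrected form** it is always executed. The latter appears to be what was intended, since the proof of [9, Theorem 3] uses the bound (2.2) at rejected iterations. From now on, $x_k$ denotes the point at which the final step $s_k$ of iteration $k$ is computed.

The proof rests on a comparison of sizes. Restoration may raise $f$, but only by a fixed multiple of the amount by which it lowers $\theta$. Away from stationarity, a short tangential step lowers $f$ by a multiple of $\Delta_k$ and raises $\theta$ by only $o(\Delta_k)$. Both moves therefore lower $f+\sigma\theta$ for a suitable $\sigma$.

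## 3. The Convergence of the Algorithm

**Assumption 1.**

*(1) The iterates, before and after restoration, lie in a bounded set $X$.*

*(2) The sequence $\{H_k\}$ is bounded.*

*(3) There is $\beta_0>0$ such that $pred_k\ge\beta_0\|\hat g_k\|\min\{\|\hat g_k\|,\Delta_k\}$.*

*(4) There are $k_1,k_2,k_3>0$ such that every normal step satisfies*

$$\|d_j\|\le k_1\theta(z_j),\qquad p(z_j)-\|c(z_j)+A(z_j)d_j\|^2\ge k_2\theta(z_j)\min\{k_3\theta(z_j),\rho_j\}. \tag{3.1}$$

All of these are hypotheses of [9, Theorem 1]; in particular, (3.1) is (3.3)–(3.4) there. We do not need the second derivatives assumed in that theorem. Since $g$ and $A$ are uniformly continuous on bounded sets, $\{H_k\}$ is bounded and $A_ks_k=0$, we have

$$ared_k=pred_k+o(\Delta_k),\qquad \theta(y_k)\le\theta(x_k)+o(\Delta_k). \tag{3.2}$$

Here and below, $o(\Delta_k)$ is a quantity bounded in absolute value by $\omega(\Delta_k)$, where $\omega$ does not depend on $k$ and $\omega(t)/t\to0$ as $t\to0$.

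**Lemma 1.** *Under Assumption 1 there is $\sigma>0$ such that restoration increases neither $\theta$ nor $\phi=f+\sigma\theta$.*

*Proof.* Factoring the difference of squares in (3.1), and using $\|d_j\|\le\min\{k_1\theta(z_j),\rho_j\}$, we get

$$P_j\ge\tfrac12k_2\min\{k_3\theta(z_j),\rho_j\}\ge a\|d_j\|,\qquad a=\tfrac12k_2\min\{k_3/k_1,1\}. \tag{3.3}$$

Each accepted normal step lowers $\theta$ by at least $\eta_2P_j$. Summing over these steps gives

$$\theta(x)-\theta(z_j)\ge\eta_2a\|z_j-x\|\quad\text{for all } j. \tag{3.4}$$

Take $\sigma=L/(\eta_2a)$, where $L>0$ is a Lipschitz constant of $f$ on $X$. Then $f(x^r)-f(x)\le L\|x^r-x\|\le\sigma(\theta(x)-\theta(x^r))$. ∎

Call iteration $k$ *checked* if Step 3 was executed in iteration $k-1$. Every iteration that follows a success is checked. In a checked iteration, either the current point has passed (2.2) with radius $\Delta_{k-1}\le\Delta_k/v_1$, or it has been restored with radius $\Delta_k$. Further restoration does not raise $\theta$, so

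$$\theta(x_k)\le(\Delta_k/v_1)^{1+\alpha_2/2}\quad\text{for every checked }k. \tag{3.5}$$

**Lemma 2.** *Let Assumption 1 hold and let Algorithm 2 perform infinitely many iterations. In the printed form, suppose that infinitely many of them are successful. Then $\theta(y_k)\to0$ along the successful iterations, and $\theta(x_k)\to0$.*

*Proof.* If the first claim fails, then $(p(y_k),f(y_k))$ converges along a subsequence of successful iterations to a pair $(p^*,f^*)$ with $p^*>0$. Since $p^*>\beta p^*$ and $f^*+\gamma p^*>f^*$, the point $y_j$ blocks $y_k$ for all large $j<k$ in this subsequence. This contradicts the acceptance of $y_k$.

By Lemma 1, $\theta(x_k)\le\theta(y_j)$ for the latest success $j<k$. This gives the second claim if there are infinitely many successes. Otherwise $\Delta_k\to0$ and the algorithm is in corrected form, so (3.5) gives the claim. ∎

**Theorem 1.** *Let Assumption 1 hold, let $\alpha_2>0$, and let Algorithm 2 perform infinitely many iterations. In the printed form, suppose that infinitely many of them are successful. Then $p_k\to0$ and*

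$$\liminf_{k\to\infty}\,(\|\hat g_k\|+p_k)=0 .$$

*Proof.* By Lemma 2, it suffices to rule out that $\|\hat g_k\|\ge\epsilon>0$ for all large $k$. Suppose this holds, and put $\kappa=\eta_1\beta_0\epsilon$. For large $k$, the inequality $ared_k\ge\eta_1pred_k$ implies

$$f(y_k)\le f(x_k)-\kappa\min\{\epsilon,\Delta_k\}. \tag{3.6}$$

*(i) The radius tends to zero.* By (3.2) there is $t\in(0,\epsilon]$ such that $\sigma(\theta(y_k)-\theta(x_k))\le\kappa\Delta_k/2$ whenever $\Delta_k\le t$. For large successful $k$ with $\Delta_k>t$, Lemma 2 gives $\sigma\theta(y_k)\le\kappa t/2$. Combining either bound with (3.6), we find $k_0$ such that

$$\phi(y_k)\le\phi(x_k)-\tfrac12\kappa\min\{\epsilon,\Delta_k\}\quad\text{for all successful }k\ge k_0. \tag{3.7}$$

By (3.7) and Lemma 1, no move of the algorithm from $x_{k_0}$ onwards increases $\phi$. As $\phi$ is bounded on $X$, (3.7) forces $\Delta_k\to0$ along the successful iterations. A success at most doubles the radius and a failure multiplies it by $v_1$, so $\Delta_k\to0$ along the whole sequence.

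*(ii) Every sufficiently late checked iteration is successful.* Let $k$ be large and checked. Since $pred_k\ge\beta_0\epsilon\Delta_k$, (3.2) gives $ared_k\ge\eta_1pred_k$, and (3.6) becomes $f(y_k)\le f(x_k)-\kappa\Delta_k$. Since $\alpha_2>0$, (3.5) and (3.2) give $\theta(y_k)=o(\Delta_k)$.

Suppose that a filter entry $z$ blocks $y_k$. Then

$$\theta(z)\le\beta^{-1/2}\theta(y_k)=o(\Delta_k). \tag{3.8}$$

We claim that $f(x_k)\le\phi(z)$.

- If $z=y_j$ with $j\ge k_0$, then $f(x_k)\le\phi(x_k)\le\phi(z)$ by the monotonicity in (i).
- Otherwise $z$ is one of the finitely many points that entered the filter before iteration $k_0$. For large $k$, (3.8) then forces $\theta(z)=0$. The point $x_k$ was acceptable when it was generated (or is the starting point), and no other point has entered the filter since. So $z$ equals $x_k$ or does not block it, and $f(x_k)\le f(z)$ by (1.2).

Consequently

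$$f(y_k)+\gamma p(y_k)\le f(z)+\sigma\theta(z)+\gamma\theta(y_k)^2-\kappa\Delta_k=f(z)-\kappa\Delta_k+o(\Delta_k)<f(z).$$

Thus $z$ does not block $y_k$, a contradiction. This proves (ii).

In either form of the algorithm there are infinitely many checked iterations, and a success is always followed by one. By (ii) and induction, all iterations from some index on are successful. Then $\Delta_k$ is eventually nondecreasing, which contradicts (i). ∎

**Assumption 2.** *The matrices $A_k$ have full row rank and $\{(A_kA_k^T)^{-1}\}$ is bounded.*

**Theorem 2.** *Under Assumption 2 and the hypotheses of Theorem 1, some accumulation point of $\{x_k\}$ satisfies the first-order KKT conditions of (1.1).*

*Proof.* The vectors $\lambda_k=-(A_kA_k^T)^{-1}A_kg_k$ are bounded and satisfy $g_k+A_k^T\lambda_k=Z_k\hat g_k$. Choose a subsequence on which $\hat g_k\to0$ and $(x_k,\lambda_k)\to(x^*,\lambda^*)$. Then $c(x^*)=0$ and $g(x^*)+A(x^*)^T\lambda^*=0$. ∎

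## 4. Examples and Remarks

Theorem 1 leaves out two cases that the printed statement includes. The following examples show that the printed statement is false in both. In each of them $x=(u,w)\in R^2$.

**Example 1** (printed form, no successes). Let $f=u^2/2$, $c=w$ and $x_0=(1,w_0)$, with $\gamma w_0^2>1/2$. Every tangential trial point $y$ has $p(y)=p(x_0)$ and $f(y)+\gamma p(y)>1/2=f(x_0)$, so $x_0$ blocks it. The printed form never calls restoration, and $\|\hat g_k\|+p_k=1+w_0^2$ for all $k$. This also refutes [9, Lemma 3], according to which a run that adds only finitely many points to the filter ends at a feasible point.

**Example 2** ($\alpha_2=0$, either form, infinitely many successes). Let

$$c=w+u^2,\qquad f=-u-4c,\qquad x_0=(0,\tfrac14),\qquad \Delta_0=\tfrac14 .$$

Take $H_k=0$, $\alpha_1=\mu=v_2=1$, $\alpha_2=0$, $\beta=\eta_3=1/4$ and $v_1=1/2$.

With radius $\Delta$, use the tangential step $\frac{\Delta}{2}(1,-2u)$. For $|u|\le1/2$ it is feasible for (2.1) and satisfies Assumption 1(3) with $\beta_0=1/2$. It raises $c$ by $\Delta^2/4$ and lowers $f$ by $\Delta/2+\Delta^2$, which exceeds the predicted $\Delta/2$.

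Each restoration below is a single step that changes only $w$, keeps $c$ positive and at least halves it. Such a step is accepted and satisfies (3.1) with $k_1=k_3=1$ and $k_2=3/4$. The test (2.2) reads $c\le\Delta/2$. Restoration stops once $c$ is at most half of both the radius and the least value of $c$ in the filter.

Say that the algorithm is in state $S(\Delta)$, where $\Delta\le1/4$, if:

- the radius is $\Delta$ and $c(x_k)=\Delta/2-\Delta^2/16$;
- the least value of $c$ in the filter is $\Delta$, attained at an entry $z$ with $f(x_k)\ge f(z)+3\Delta/2$.

The first trial point has $c=17/64$ and lowers $f$ by $3/16$. It is accepted and violates (2.2). Restoring it to $c=31/256$ gives $f(x_1)-f(x_0)=25/64$, which is state $S(1/4)$ with $z=x_0$.

In state $S(\Delta)$, the trial point has $c>\Delta/2$ and $f\ge f(z)+\Delta-\Delta^2$, so $z$ blocks it. The current point satisfies (2.2), so the two forms of the algorithm agree. The next trial point, computed with radius $\Delta'=\Delta/2$, has $c=\Delta'$. It is accepted and violates (2.2). Restoring it to $c=\Delta'/2-\Delta'^2/16$ raises $f$ by more than $2\Delta'$, which gives state $S(\Delta')$.

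The cycle repeats for ever, and $u$ increases to $1/4$. Assumptions 1 and 2 hold, but $\|\hat g_k\|=(1+4u^2)^{-1/2}\ge2/\sqrt5$ throughout.

**Termination of the inner loops.** Theorem 1, like its counterpart in [9], is a statement about runs in which $k\to\infty$. Two inner loops can prevent this.

First, Step 1 repeats for ever if $s_k=0$ at an infeasible point that Algorithm 1 returns unchanged. Second, contrary to [9, Lemma 1], a feasible filter entry can block restoration. For example, take $f=10w-u$, $c=w-u^2$, $x_0=(0,0)$, $\Delta_0=1$ and $H_0=0$. The trial point $(1,0)$ is accepted, but $x_0$ blocks all the restoration iterates $(1,1-2^{-j})$, $j\ge1$.

Both defects are easily removed.

**Proposition 1.** *Let Assumption 1 hold and let $\alpha_1,\alpha_2>0$. Modify the corrected form so that feasible points never enter the filter, and so that a zero step at an infeasible point counts as an unsuccessful iteration. Then the algorithm either stops with $\hat g_k=0$ and $p_k=0$, or performs infinitely many iterations and satisfies the conclusion of Theorem 1.*

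*Proof.* Suppose that a call of Algorithm 1 does not end. All filter entries are infeasible, so its stopping test holds as soon as $\theta(z_j)$ is small enough. Hence $\theta(z_j)\ge\tau>0$ for all $j$.

By (3.4) the points $z_j$ are bounded, so $\theta(z_j)-\theta(z_j+d_j)=P_j+o(\rho_j)$. By (3.3), $P_j\ge\frac12k_2\min\{k_3\tau,\rho_j\}$. Every step with sufficiently small $\rho_j$ is therefore accepted, and $\rho_j$ stays bounded away from zero. It follows that infinitely many steps are accepted, each lowering $\theta$ by at least a fixed positive amount. This is impossible, so every iteration of Algorithm 2 is finite.

If the algorithm stops, then $p_k=0$, and $\hat g_k=0$ by Assumption 1(3). Otherwise the proofs of Section 3 apply unchanged. Indeed, Lemma 2 needs only the infeasible accepted points to enter the filter, and zero steps do not occur when $\|\hat g_k\|\ge\epsilon$. ∎
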